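\documentclass[peerreview]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\QE}{\mathcal{Q}_{\mathrm{EPR}}}
\allowdisplaybreaks

\title{A Nearly Linear Converse for the EPR Cost of Empirical Bell Violations in Full-Support Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In empirical coordination over the quantum broadcast network, two players receive $n$ rounds of questions at once and may measure their systems collectively. We ask whether they can spread a few entangled pairs over the whole block and gain a little in every round. Communication can be spread in this way: in the CHSH game, $k$ bits yield order $\sqrt{nk}$ wins beyond the classical value.

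We show that EPR pairs cannot. In any fixed two-player game in which every question pair has positive probability, $k$ EPR pairs yield $O(k\log^3(2+n/k))$ extra wins in expectation, and $O(k^4)$ regardless of $n$. An average advantage $\varepsilon$ thus requires an EPR rate of order at least $\varepsilon/\log^3(1/\varepsilon)$. Time sharing is therefore optimal up to this logarithmic factor whenever maximally entangled states give an advantage. For arbitrary shared states in the same games, we prove a lower bound of order $\varepsilon^2$. We improve it to the optimal order $\varepsilon$ when one player's optimal classical strategy is unique, as it is for almost every payoff function.
\end{abstract}

\begin{IEEEkeywords}
Quantum information theory, empirical coordination, nonlocal games, entanglement cost, broadcast network.
\end{IEEEkeywords}

\section{Introduction}
The nodes of a network often need to act in a correlated manner even when they have no messages to exchange. Cuff et al.~\cite{cuff} formulated this task as coordination, and called it empirical when only the frequencies of the joint actions matter. Natur and Pereg~\cite{np} extended empirical coordination to quantum networks (see also~\cite{survey}). In their broadcast network, Alice sends qubits to Bob and Charlie, who observe sequences $X^n$ and $Y^n$ and produce outputs $B^n$ and $C^n$. When the outputs are classical, this is a nonlocal game played $n$ times in parallel and scored by the fraction of rounds won.

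The rates in~\cite{np} are derived for target states that are pure given $(X,Y)$. For the CHSH game~\cite{chsh}, the players simulate a partially entangled pair in each round and apply fixed measurements, which gives a Bell violation above $0.2643$ qubits per round. However, a referee sees only the answers. Players who spend one EPR pair on each of $k$ rounds, and play the rest classically, win about $0.1k$ more rounds than classical players. A small advantage $\varepsilon$ thus costs a rate of $O(\varepsilon)$.

Can block coding do substantially better than time sharing? Rate-distortion theory suggests that it should, since describing a fair bit with advantage $\varepsilon$ costs only $O(\varepsilon^2)$ bits. Indeed, one bit sent from Bob to Charlie is worth order $\sqrt n$ extra wins in $n$ CHSH rounds. We ask how many extra wins an EPR pair is worth.

The closest earlier work is by Arnon-Friedman and Yuen~\cite{afy}. For every game, they proved that exceeding the classical value by $\varepsilon$ over $n$ parallel rounds requires entanglement of formation $\Omega(n)$, with a constant of order $\varepsilon^5$, and they asked for quantitative improvements. They also noted a bound on the dimension, obtained by combining~\cite{jppvw} with Rao's concentration theorem~\cite{rao}. That route cannot give a rate beyond order $\varepsilon^2$ for CHSH, because independent classical play already passes the threshold with probability $e^{-O(\varepsilon^2n)}$. Jain and Kundu~\cite{jk} recently bounded the communication needed for threshold CHSH, and no argument that also applies to communication can pass $\varepsilon^2$ either (see Example~\ref{ex:bits}). Other related work concerns a single CHSH round~\cite{vw}, parallel self-testing near the quantum optimum~\cite{col}, noisy entanglement in unlimited supply~\cite{kl}, and the reuse of one pair by successive observers~\cite{cheng}.

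We obtain the following results for two-player games in which all question pairs have positive probability. With $k$ EPR pairs, the expected number of extra wins is at most a constant times $k\min\{k,\log(2+n/k)\}^3$. For CHSH, this determines the EPR rate of a small violation up to a factor of $\log^3(1/\varepsilon)$. For arbitrary states, we obtain a rate $\Omega(\varepsilon^2)$, and $\Omega(\varepsilon)$ if one player has a unique optimal classical strategy. The CHSH game does not have this uniqueness property, and its cost with arbitrary states remains open.

The main tool is a decomposition of each player's behavior into layers, each of which is close to a multiple of a classical strategy. It is built by repeating a conditioning argument known as pinning, or correlation rounding~\cite{mont,rt}, which was used with quantum side information by Brand\~ao and Harrow~\cite{bh}. The repetition across scales is in the spirit of chaining~\cite{lt}. After summing over layers, the first-order errors cancel by no-signaling, and only products of Bob's errors with Charlie's remain.

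Section~\ref{sec:not} fixes notation and Section~\ref{sec:model} defines the model. Sections~\ref{sec:epr} and~\ref{sec:gen} state the results for EPR pairs and for general states, and Section~\ref{sec:chsh} applies them to CHSH. Achievability is shown in Section~\ref{sec:ach}, and the converse parts in Sections~\ref{sec:conv} and~\ref{sec:convgen}. Section~\ref{sec:disc} discusses what is left open.

\section{Notation}\label{sec:not}
All alphabets and dimensions are finite. We write $\log$ for the base-2 logarithm and $|v|_p$ for the $\ell_p$-norm of an array $v$. Rates and the entanglement of formation $E_F$ are measured in bits. In the proofs, the entropy $H$, the mutual information $I$, and the relative entropy $D(\cdot\|\cdot)$ are in nats, so that Pinsker's inequality reads $D(p\|q)\ge\frac12|p-q|_1^2$. Standard facts about these quantities can be found in~\cite{wilde}. The maximally entangled state of Schmidt rank $d$ is $|\Phi_d\rangle=d^{-1/2}\sum_{a=1}^d|aa\rangle$. For $d=2^k$, it consists of $k$ EPR pairs.

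\section{Model Definition}\label{sec:model}
\subsection{Games}
A game consists of a question distribution $p_{XY}$ on $\mathcal X\times\mathcal Y$, answer alphabets $\mathcal B$ and $\mathcal C$, and a payoff $V(x,y,b,c)\in[0,1]$. Let $m$ be the size of the largest of the four alphabets. The game has \emph{full support} if
\begin{align}
p_{\min}\equiv\min_{x,y}p_{XY}(x,y)>0\,.
\end{align}
A correlation $P(b,c|x,y)$ has the average payoff $\pi(P)=\sum p_{XY}\,P\,V$. It is \emph{local} if it is a mixture of products $P_{B|X}P_{C|Y}$. The classical value $\pi_{\mathrm c}$ is the maximum of $\pi$ over local correlations.

\subsection{Coding definitions}
\begin{definition}
A code of length $n$ consists of a state $\rho_{MM'}$, which Alice distributes to Bob ($M$) and Charlie ($M'$), and POVMs $\{F_{b^n|x^n}\}$ on $M$ and $\{F'_{c^n|y^n}\}$ on $M'$. It is an \emph{EPR code} if the state is $\Phi_d$ for some $d$.
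\end{definition}

The questions are drawn i.i.d.\ from $p_{XY}$. Each player measures according to his entire question sequence, and the outcomes are the answers. The \emph{surplus} of the code is
\begin{align}
G=\E\sum_{i=1}^nV(X_i,Y_i,B_i,C_i)-n\pi_{\mathrm c}\,.
\end{align}

\begin{definition}
A rate $Q$ is achievable for the advantage $\varepsilon$ if for every $\delta>0$ and all large $n$, there is a code with $\dim M,\dim M'\le2^{n(Q+\delta)}$ and $G\ge n(\varepsilon-\delta)$. The infimum of achievable rates is denoted by $\mathcal Q(\varepsilon)$, or by $\QE(\varepsilon)$ if only EPR codes are allowed. It is infinite if no rate is achievable.

The coordination capacities $\mathcal Q(P)$ and $\QE(P)$ of a correlation $P$ are defined in the same way, with the condition on $G$ replaced by $|\frac1n\sum_ip_{X_iY_iB_iC_i}-p_{XY}P|_1\le\delta$.
\end{definition}

\begin{remark}
Local ancillas and local noise are absorbed into the POVMs. Common randomness does not increase the surplus, since its best realization can be fixed. On the other hand, the restriction to EPR codes is a real one, as maximally entangled states do not produce every quantum correlation~\cite{vidweh}.
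\end{remark}

\section{Main Results - EPR Pairs}\label{sec:epr}
\begin{theorem}\label{thm:epr}
Consider a full-support game. Every EPR code of length $n$ and Schmidt rank at most $2^k$, where $k\ge1$, satisfies
\begin{align}
G\le\frac{K_m}{p_{\min}}\;k\,\min\Big\{k,\ \log\Big(2+\frac nk\Big)\Big\}^3\,,
\end{align}
where $K_m$ depends only on $m$.
\end{theorem}

The proof is given in Section~\ref{sec:conv}. In particular, a fixed number of EPR pairs yields a bounded surplus, however long the block is. In terms of rates, we have the following.

\begin{corollary}\label{cor:epr}
Suppose $p_{\min}>0$. There exists $c>0$, depending only on $m$ and $p_{\min}$, such that the following hold.
\begin{enumerate}
\item For every payoff and every $\varepsilon\in(0,1]$,
\begin{align}
\QE(\varepsilon)\ge\frac{c\,\varepsilon}{\log^3(2/\varepsilon)}\,.
\end{align}
If a single-round strategy with $\Phi_{d_0}$ has advantage $\varepsilon_0>0$, then also $\QE(\varepsilon)\le(\varepsilon/\varepsilon_0)\log d_0$ for $\varepsilon\le\varepsilon_0$.
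\item If $\nu=\min_{P'\text{ local}}\frac12|p_{XY}P-p_{XY}P'|_1$ is positive, then $\QE(P)\ge c\,\nu/\log^3(2/\nu)$.
\end{enumerate}
\end{corollary}

The achievability part is shown in Section~\ref{sec:ach}, and the converse in Subsection~\ref{sub:rates}.

\section{Main Results - General States}\label{sec:gen}
We say that Charlie's optimal strategy is \emph{unique} if all pairs of deterministic strategies that attain $\pi_{\mathrm c}$ use the same function $\mu:\mathcal Y\to\mathcal C$. The roles of the players can of course be exchanged.

\begin{theorem}\label{thm:gen}
Consider a full-support game. Every code of length $n$ satisfies
\begin{align}\label{eq:quad}
G\le\frac{5m^2}{p_{\min}}\sqrt{n\,E_F(\rho_{MM'})}\,.
\end{align}
If Charlie's optimal strategy is unique, then $G\le K\,E_F(\rho_{MM'})$, where $K$ depends only on the game.
\end{theorem}

The proof is given in Section~\ref{sec:convgen}. Together with $E_F\le\log\dim M$ and Section~\ref{sec:ach}, it yields the corollary below.

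\begin{corollary}\label{cor:gen}
Every full-support game has $\mathcal Q(\varepsilon)=\Omega(\varepsilon^2)$. If, in addition, Charlie's optimal strategy is unique and the game has a quantum advantage, then $\mathcal Q(\varepsilon)=\Theta(\varepsilon)$ as $\varepsilon\to0$.
\end{corollary}

\begin{remark}
Under full support, the values of distinct pairs of deterministic strategies are distinct linear functions of $V$. Uniqueness therefore holds for all payoffs outside finitely many hyperplanes.
\end{remark}

\section{Example: The CHSH Game}\label{sec:chsh}
The questions are independent uniform bits, and a round is won if $b\oplus c=xy$. Here $\pi_{\mathrm c}=3/4$, and one EPR pair gives $\varepsilon_0=(\sqrt2-1)/4$. By Corollary~\ref{cor:epr},
\begin{align}
\frac{c\,\varepsilon}{\log^3(2/\varepsilon)}\le\QE(\varepsilon)\le4(\sqrt2+1)\,\varepsilon\,,\qquad 0<\varepsilon\le\varepsilon_0\,.
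\end{align}
The next examples show that other resources behave differently. Let $\Sigma_q$ be a sum of $q$ independent uniform signs. Since $\E\Sigma_q^2=q$ and $\E\Sigma_q^4\le3q^2$, H\"older's inequality gives $\E|\Sigma_q|\ge\sqrt{q/3}$.

\begin{example}[Communication]\label{ex:bits}
Suppose that $k$ divides $n$. Bob splits $x^n$ into $k$ equal blocks and sends a majority bit $\hat x$ of each, as in a classical random access code~\cite{almo}. He answers $0$, and Charlie answers $\hat xy_i$. A round is won if $y_i=0$ or $x_i=\hat x$. Hence, $k$ bits give $G=\frac k4\E|\Sigma_{n/k}|\ge\sqrt{nk/48}$.
\end{example}

\begin{example}[A non-signaling box]\label{ex:box}
Let $z$ be a least frequent value of $x_i\oplus y_i$. A box gives Bob two uniform bits $(\lambda_0,\lambda_1)$, and gives Charlie $\mu_1=\lambda_1\oplus z$ and $\mu_0=\lambda_0\oplus\lambda_1\mu_1$. Each player's pair is uniform for all inputs, so the box is non-signaling. With the answers $b_i=\lambda_0\oplus\lambda_1x_i$ and $c_i=\mu_0\oplus\mu_1y_i$,
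\begin{align}
b_i\oplus c_i\oplus x_iy_i=(x_i\oplus\mu_1)(y_i\oplus\lambda_1)\,.
\end{align}
A round is lost only if $x_i\oplus y_i=z$, and then with probability $\frac12$. Hence, $G=\frac14\E|\Sigma_n|\ge\sqrt{n/48}$, while $I(X^nB^n;Y^nC^n)$ is at most two bits. Thus, Theorem~\ref{thm:epr} cannot be derived from no-signaling and a bound on this mutual information alone.
\end{example}

\section{Achievability Analysis}\label{sec:ach}
Suppose that a single-round strategy of local dimension $d_0$ has advantage $\varepsilon_0\ge\varepsilon$. The players use independent copies of it in $\lceil n\varepsilon/\varepsilon_0\rceil$ rounds, and an optimal classical strategy in the others. Then $G\ge n\varepsilon$, and the rate tends to $(\varepsilon/\varepsilon_0)\log d_0$. If the strategy uses $\Phi_{d_0}$, this is an EPR code. \qed

\section{Converse Part Analysis (EPR Pairs)}\label{sec:conv}
\subsection{Reduction to uniform questions}\label{sub:red}
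Define
\begin{align}
\Gamma(x,y,b,c)=p_{XY}(x,y)\,[V(x,y,b,c)-\pi_{\mathrm c}]\in[-1,1]\,.
\end{align}
The distribution $p_{XY}$ is a mixture in which the uniform distribution has weight $|\mathcal X||\mathcal Y|p_{\min}$. Generate each round by first selecting the component, and let $\mathcal I$ be the set of rounds drawn from the uniform one. Then $\Pr(i\in\mathcal I,X_i=x,Y_i=y)=p_{\min}$. Given $(X_i,Y_i)$, the event $i\in\mathcal I$ is independent of the answers. Therefore,
\begin{align}
G=\frac1{p_{\min}}\E\sum_{i\in\mathcal I}\Gamma(X_i,Y_i,B_i,C_i)\,.
\end{align}
Conditioned on $\mathcal I$ and on the questions outside $\mathcal I$, the rounds in $\mathcal I$ form a code of length at most $n$, with the same state and uniform questions. Our bounds are nondecreasing in $n$. Thus, from now on, we assume that $X^n$ and $Y^n$ are \emph{independent and uniform}, keep the coefficients $\Gamma$, and bound
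\begin{align}
G_0=\sum_{i=1}^n\E\,\Gamma(X_i,Y_i,B_i,C_i)\,.
\end{align}

\subsection{Balanced tables}\label{sub:tables}
A \emph{table} for Bob is an array $v\in\mathbb R^{\mathcal X\times\mathcal B}$. Its row sums are $s_x(v)=\sum_bv(x,b)$, and their mean is $\bar s(v)$. A table is \emph{balanced} if it is nonnegative and its row sums are equal, that is, if it is a multiple of a channel $P_{B|X}$. Primes denote the corresponding objects for Charlie. Let
\begin{align}
\Gamma(v,v')&=\sum_{x,y,b,c}\Gamma(x,y,b,c)\,v(x,b)\,v'(y,c)\,,\\
\beta_x(v')&=\max_b\sum_{y,c}\Gamma(x,y,b,c)\,v'(y,c)\,,\\
\Lambda(v,v')&=\sum_x[s_x(v)-\bar s(v)]\,\beta_x(v')\,,
\end{align}
and define $\Lambda'(v',v)$ symmetrically. Notice that $|\Gamma(v,v')|\le|v|_1|v'|_1$ and that $\beta_x$ is $1$-Lipschitz in $\ell_1$. Furthermore, $\Lambda(v,v')$ is linear in $v$ and vanishes for balanced $v$.

By the definition of $\pi_{\mathrm c}$, we have $\Gamma(u,u')\le0$ for balanced $u,u'$. Taking $u$ to be a best response gives $\sum_x\beta_x(u')\le0$. Hence, for $v\ge0$ and balanced $u'$,
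\begin{align}\label{eq:onesided}
\Gamma(v,u')\le\sum_xs_x(v)\beta_x(u')\le\Lambda(v,u')\,.
\end{align}

Every table $v\ge0$ splits as $v=\mathrm{bal}(v)+\mathrm{res}(v)$. The balanced part $\mathrm{bal}(v)$ is obtained by multiplying row $x$ by
\begin{align}\label{eq:alpha}
\alpha_x(v)=\frac{\min_{\tilde x}s_{\tilde x}(v)}{s_x(v)}\in[0,1]\,,
\end{align}
with $0/0=1$. The residual $\mathrm{res}(v)$ is nonnegative, with row sums $s_x(v)-\min_{\tilde x}s_{\tilde x}(v)$.

\begin{lemma}\label{lem:local}
If $u,u'$ are balanced and $v,v'\ge0$, then
\begin{align}
\Gamma(v,v')\le\Lambda(v,u')+\Lambda'(v',u)+(m+1)^2\,|v-u|_1\,|v'-u'|_1\,.
\end{align}
\end{lemma}
\begin{proof}
Write $\bar v=\mathrm{bal}(v)$, $r=\mathrm{res}(v)$, and $e=|v-u|_1$, and similarly for Charlie. Any two row sums of $v$ differ by at most $e$. Thus, $|r|_1\le(m-1)e$ and $|\bar v-u|_1\le me$. By bilinearity and~\eqref{eq:onesided},
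\begin{align}
\Gamma(v,v')&=\Gamma(\bar v,\bar v')+\Gamma(r,\bar v')+\Gamma(\bar v,r')+\Gamma(r,r')\nonumber\\
&\le\Lambda(r,\bar v')+\Lambda'(r',\bar v)+(m-1)^2ee'\,.
\end{align}
Now, $\Lambda(r,\cdot)=\Lambda(v,\cdot)=\Lambda(v-u,\cdot)$, and this function is $2e$-Lipschitz in $\ell_1$. Hence, $\Lambda(r,\bar v')\le\Lambda(v,u')+2mee'$. The same holds for $\Lambda'$, and $(m-1)^2+4m=(m+1)^2$.
\end{proof}

\subsection{A seminorm}
By \emph{Bob's variables}, we mean finite-valued random variables generated from $(X^n,B^n)$ and private randomness. Together with Charlie's unmeasured system $M'$, they form a classical-quantum state. For two such variables $h$ and $T$, with $h$ real, define
\begin{align}
\|h\|_T^2=\sup\ \E\big[(\E[h\,|\,T,Z])^2\big]\,,
\end{align}
where $Z$ is the outcome of a POVM on $M'$, and the supremum is over all choices of this POVM as a function of $T$. For an array $h=(h_j)$, set $\|h\|_T^2=\sum_j\|h_j\|_T^2$. This is a seminorm, with the following properties.
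\begin{enumerate}
\item[(P1)] If $h$ is a function of $T$, then $\|h\|_T^2=\E|h|_2^2$.
\item[(P2)] If $\alpha_j\in[0,1]$ are functions of $T$, then $\|\alpha h\|_T^2+\|(1-\alpha)h\|_T^2\le\|h\|_T^2$, where the products are entrywise.
\item[(P3)] If $T^+$ is generated from $T$ using fresh randomness, then $\|h\|_{T^+}\le\|h\|_T$.
\end{enumerate}
Property (P2) holds because the supremum is taken separately for each entry and each value of $T$, and $\alpha^2+(1-\alpha)^2\le1$. For (P3), Jensen's inequality gives $\|h\|_{T^+}\le\|h\|_{(T,T^+)}$. The latter equals $\|h\|_T$, as $T^+$ is independent of $(h,M')$ given $T$.

Charlie's variables and their seminorms are defined symmetrically. Since $Y^n$ is independent of $X^n$, each of Charlie's variables is the outcome of a fixed POVM on $M'$: draw $Y^n$, measure, and process the result. The same is true for Bob.

The next lemma is the only place where maximal entanglement is used.

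\begin{lemma}\label{lem:flat}
In an EPR code, real variables $h$ of Bob and $h'$ of Charlie satisfy $|\E[hh']|\le\|h\|_T\|h'\|_{T'}$, for all variables $T$ of Bob and $T'$ of Charlie.
\end{lemma}
\begin{proof}
Let $O$ be the sum of the POVM elements of $h$, weighted by the values of $h$, and define $O'$ likewise. Then $\E[hh']=\frac1d\Tr(O^{\mathsf T}O')$. Measure $M'$ in an eigenbasis of $O^{\mathsf T}$. The outcome $Z$ is uniform, and $\E[h|Z]$ is the corresponding eigenvalue. Thus,
\begin{align}
\tfrac1d\Tr\,O^2=\E\big[(\E[h|Z])^2\big]\le\|h\|_T^2\,.
\end{align}
Similarly, $\frac1d\Tr\,O'^2\le\|h'\|_{T'}^2$. The claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Coarsening}
We now show that Bob can summarize a random vector so that $M'$ reveals little about what the summary leaves out. The information in the summary is proportional to the mean square norm of the vector, rather than to its length.

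\begin{lemma}\label{lem:coarse}
Let $\dim M'=d$ and $\gamma\in(0,1]$. Let $S$ be one of Bob's variables, $r\in[0,1]^N$ a function of $S$, and $A=\E|r|_2^2$. One can generate $T$ from $S$, using fresh randomness, so that $I(S;T)\le\gamma A$ and
\begin{align}\label{eq:coarse}
\big\|r-\E[r|T]\big\|_T^2\le\frac{2\ln d}{\gamma}\,.
\end{align}
Moreover, there exists $A_*\ge1$, depending only on $\gamma$, such that if $A\ge A_*d^3$, then the same statement holds with $1/A$ on the right-hand side of~\eqref{eq:coarse}.
\end{lemma}
\begin{proof}
A \emph{probe} $W$ consists of a uniform index $J\in\{1,\dots,N\}$, independent of $S$, and a random sign whose conditional mean is $r_J$. A sign of mean $t$ has relative entropy at most $t^2$ from a uniform sign. Hence, $I(S;W)\le A/N$.

Draw $q=\lceil\gamma N\rceil$ probes, independently given $S$. By the chain rule and Holevo's bound,
\begin{align}
\sum_{s=1}^qI(W_s;M'|W^{s-1})=I(W^q;M')\le\ln d\,.
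\end{align}
Choose $s$ whose term is at most $\ln d/(\gamma N)$, and set $T=W^{s-1}$. Conditional independence gives $I(S;T)\le(q-1)A/N\le\gamma A$. Let $\xi_j$ be a fresh sign with conditional mean $r_j$. As the index in $W_s$ is independent of $(S,T,M')$,
\begin{align}\label{eq:pin}
\sum_{j=1}^NI(\xi_j;M'|T)=N\,I(W_s;M'|T)\le\frac{\ln d}\gamma\,.
\end{align}
For the outcome $Z$ of any $T$-dependent measurement, data processing and Pinsker's inequality give
\begin{align}
I(\xi_j;M'|T)\ge I(\xi_j;Z|T)\ge\tfrac12\,\E\big[(\E[r_j|T,Z]-\E[r_j|T])^2\big]\,.
\end{align}
Taking the supremum for each $j$ and using~\eqref{eq:pin} proves~\eqref{eq:coarse}.

For the second statement, suppose $A\ge d^3$ and let $\zeta=1/(2d^2A(A+1))$. Quantize the $d^2$ real parameters of a density matrix with step $\zeta/(2d)$. This gives at most $(5d/\zeta)^{d^2}$ convex cells, each of Hilbert--Schmidt diameter at most $\zeta$. Let $\rho_S$ be the state of $M'$ given $S$, and let $T$ consist of the cell of $\rho_S$ and the integer $R=\lceil|r|_2^2\rceil$. Since $\E R\le A+1$, we have $H(R)\le1+\ln(A+2)$. Therefore,
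\begin{align}
I(S;T)\le H(T)\le A^{2/3}\ln\big(10A^2(A+1)\big)+1+\ln(A+2)\,,
\end{align}
which is at most $\gamma A$ for all $A\ge A_*$, for a suitable $A_*$.

Condition on a value of $T$. Let $\bar\rho=\E[\rho_S|T]$ and $\Delta_j=\E[r_j(\rho_S-\bar\rho)|T]$. Work in an eigenbasis of the support of $\bar\rho$, with eigenvalues $\lambda_a$. For a POVM $\{\Pi_z\}$, the conditional second moment of $\E[r_j|T,Z]-\E[r_j|T]$ equals
\begin{align}\label{eq:bc}
\sum_z\frac{(\Tr\,\Pi_z\Delta_j)^2}{\Tr\,\Pi_z\bar\rho}\le\sum_{a,a'}\frac{2\,|(\Delta_j)_{aa'}|^2}{\lambda_a+\lambda_{a'}}\,.
\end{align}
The inequality is the bound of Braunstein and Caves~\cite{bc}: the Fisher information of any measurement of $\bar\rho+\theta\Delta_j$, at $\theta=0$, is at most the quantum Fisher information.

Let $e_{aa'}=\E[\,|(\rho_S-\bar\rho)_{aa'}|\;|\,T]$. The cell diameter gives $e_{aa'}\le\zeta$. Also, $e_{aa'}\le\lambda_a+\lambda_{a'}$, because $|\sigma_{aa'}|\le\frac12(\sigma_{aa}+\sigma_{a'a'})$ for every state $\sigma$. By the triangle inequality in $\ell_2$,
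\begin{align}
\sum_j|(\Delta_j)_{aa'}|^2\le R\,e_{aa'}^2\le R\,\zeta\,(\lambda_a+\lambda_{a'})\,.
\end{align}
Summing~\eqref{eq:bc} over $j$ and averaging over $T$ gives $\|r-\E[r|T]\|_T^2\le2d^2\zeta(A+1)=1/A$.
\end{proof}

\subsection{Layer decomposition}
Let $f_i$ be the random table with a $1$ at $(X_i,B_i)$ and zeros elsewhere, and let $f=(f_1,\dots,f_n)$. Then $G_0=\sum_i\E\,\Gamma(f_i,f_i')$. Operations on sequences of tables are applied to each table separately. Denote $\ell=\min\{k,\log(2+n/k)\}\ge1$.

\begin{lemma}\label{lem:layers}
Suppose that $\dim M'=d\le2^k$, where $k\ge1$. There are finitely many triples $(T_l,g^{(l)},u^{(l)})$ of Bob's variables, where $g^{(l)}$ and $u^{(l)}$ are sequences of $n$ tables, such that
\begin{enumerate}
\item $g^{(l)}\ge0$ and $\sum_lg^{(l)}=f$;
\item each $u^{(l)}_i$ is balanced and is a function of $T_l$;
\item $\sum_l\|g^{(l)}-u^{(l)}\|_{T_l}\le c_m\sqrt{k\ell^3}$, where $c_m$ depends only on $m$.
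\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Construction.} Set $T_0=(X^n,B^n)$ and $f^{(0)}=r^{(0)}=f$. Throughout, $r^{(l)}$ is a function of $T_l$ with entries in $[0,1]$, and $A_l=\E|r^{(l)}|_2^2$. Thus, $A_0=n$.

As long as $A_{l-1}>k$, apply Lemma~\ref{lem:coarse} to $S=T_{l-1}$ and $r^{(l-1)}$, with $\gamma=1/(4m)$, to obtain $T_l$. Use its second statement whenever $A_{l-1}\ge A_*d^3$. Let $w^{(l)}=\E[r^{(l-1)}|T_l]$, let $\alpha^{(l)}$ be the row multipliers~\eqref{eq:alpha} of $w^{(l)}$, and define
\begin{align}
u^{(l)}&=\alpha^{(l)}w^{(l)}=\mathrm{bal}(w^{(l)})\,,& r^{(l)}&=(1-\alpha^{(l)})w^{(l)}=\mathrm{res}(w^{(l)})\,,\\
g^{(l)}&=\alpha^{(l)}f^{(l-1)}\,,& f^{(l)}&=(1-\alpha^{(l)})f^{(l-1)}\,.
\end{align}

\emph{Decay of the residual.} Removing a balanced table does not change the differences between row sums. Since $X^n-T_{l-1}-T_l$ is a Markov chain, induction on $l$ gives
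\begin{align}
s_x(r^{(l)}_i)-s_{\tilde x}(r^{(l)}_i)=\Pr(X_i=x|T_l)-\Pr(X_i=\tilde x|T_l)\,.
\end{align}
For $l\ge1$, one row of $r_i^{(l)}$ vanishes. Each row sum is therefore at most the $\ell_1$-distance of $p_{X_i|T_l}$ from the uniform distribution. By Pinsker's inequality and the independence of $X_1,\dots,X_n$,
\begin{align}\label{eq:half}
A_l\le2m\sum_iI(X_i;T_l)\le2m\,I(X^n;T_l)\le2m\,I(T_{l-1};T_l)\le\tfrac12A_{l-1}\,.
\end{align}
The process thus stops at some $l_1\ge0$, with $A_{l_1}\le k$. Add a last layer, with $g^{(l_1+1)}=f^{(l_1)}$, $u^{(l_1+1)}=0$, and $T_{l_1+1}=T_{l_1}$. The first two claims now hold.

\emph{Error analysis.} For $l\le l_1$, let $\eta_l=\|r^{(l-1)}-w^{(l)}\|_{T_l}$ and
\begin{align}
\sigma_l^2=\sum_{j=1}^l\|g^{(j)}-u^{(j)}\|_{T_j}^2+\|f^{(l)}-r^{(l)}\|_{T_l}^2\,,
\end{align}
so that $\sigma_0=0$. The arrays $g^{(l)}-u^{(l)}$ and $f^{(l)}-r^{(l)}$ are obtained by multiplying $f^{(l-1)}-w^{(l)}$ by $\alpha^{(l)}$ and $1-\alpha^{(l)}$, respectively. By (P2), the triangle inequality, and (P3),
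\begin{align}
\|g^{(l)}-u^{(l)}\|_{T_l}^2+\|f^{(l)}-r^{(l)}\|_{T_l}^2&\le\|f^{(l-1)}-w^{(l)}\|_{T_l}^2\nonumber\\
&\le\big(\|f^{(l-1)}-r^{(l-1)}\|_{T_{l-1}}+\eta_l\big)^2\,.
\end{align}
Hence, $\sigma_l\le\sigma_{l-1}+\eta_l$.

The steps with $A_{l-1}\ge A_*d^3$ form an initial segment $1\le l\le l_0$, possibly empty. In this segment, \eqref{eq:half} gives $A_{l-1}\ge2^{l_0-l}$. Thus, $\eta_l\le2^{-(l_0-l)/2}$ and $\sigma_l\le4\cdot2^{-(l_0-l)/2}$. These layers contribute at most $\sum_{l\le l_0}\sigma_l\le16$ to the sum in the third claim.

Each of the other $L=l_1-l_0$ steps has $\eta_l\le\sqrt{8mk}$ and $k<A_{l-1}\le\min\{n,A_*2^{3k}\}$. By~\eqref{eq:half},
\begin{align}
L\le1+\min\{\log(2+n/k),\ 3k+\log A_*\}\,,
\end{align}
so $L+1$ is at most $\ell$ times a constant that depends on $m$. By (P1), the last layer has error at most $\|f^{(l_1)}-r^{(l_1)}\|_{T_{l_1}}+\sqrt k$. The squared errors of the last $L+1$ layers therefore sum to at most $(\sigma_{l_1}+\sqrt k)^2$. By the Cauchy--Schwarz inequality,
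\begin{align}
\sum_l\|g^{(l)}-u^{(l)}\|_{T_l}\le16+\sqrt{L+1}\,\big(4+L\sqrt{8mk}+\sqrt k\big)\le c_m\sqrt{k\ell^3}\,,
\end{align}
which completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:epr}}
Apply Lemma~\ref{lem:layers} to both players, with independent private randomness. Fix a round $i$, a layer $l$ of Bob, and a layer $l'$ of Charlie. Abbreviate $(T,g,u)=(T_l,g_i^{(l)},u_i^{(l)})$, and similarly $(T',g',u')$. Consider the nonnegative tables
\begin{align}
v=\E[g|T,T']\,,\qquad v'=\E[g'|T,T']\,.
\end{align}
Since $u$ and $u'$ are functions of $(T,T')$, bilinearity gives
\begin{align}
\E\,\Gamma(g,g')&=\E\,\Gamma(g-u,g'-u')+\E\big[\Gamma(v,u')+\Gamma(u,v')-\Gamma(u,u')\big]\nonumber\\
&=\E\,\Gamma(g-u,g'-u')+\E\,\Gamma(v,v')-\E\,\Gamma(v-u,v'-u')\,.\label{eq:expand}
\end{align}
Let $e=\|g-u\|_T$ and $e'=\|g'-u'\|_{T'}$. A table has at most $m^2$ entries. Applying Lemma~\ref{lem:flat} to each pair of entries bounds the first term in~\eqref{eq:expand} by $m^2ee'$. As $T'$ is the outcome of a POVM on $M'$, we also have $\E|v-u|_1^2\le m^2e^2$, and likewise for Charlie. Thus,
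\begin{align}
\E\big[|v-u|_1|v'-u'|_1\big]\le m^2ee'\,.
\end{align}
This bounds the third term. To the second term, apply Lemma~\ref{lem:local}, noting that $\E\Lambda(v,u')=\E\Lambda(g,u')$ by linearity in the first argument. We obtain
\begin{align}\label{eq:pair}
\E\,\Gamma(g,g')\le\E\Lambda(g,u')+\E\Lambda'(g',u)+m^2\big((m+1)^2+2\big)\,ee'\,.
\end{align}

Now sum~\eqref{eq:pair} over $l$ and $l'$. The left-hand side becomes $\E\,\Gamma(f_i,f_i')$. For fixed $l'$, the table $u'$ does not depend on $l$, so
\begin{align}
\sum_l\E\Lambda(g_i^{(l)},u')=\E\Lambda(f_i,u')=\sum_x\E\Big[\Big(1_{\{X_i=x\}}-\frac1{|\mathcal X|}\Big)\beta_x(u')\Big]=0\,,
\end{align}
because $X_i$ is independent of Charlie's variables by no-signaling. The $\Lambda'$ terms cancel in the same way. Finally, sum over $i$, using the Cauchy--Schwarz inequality for each pair $(l,l')$:
\begin{align}
G_0&\le m^2\big((m+1)^2+2\big)\sum_l\|g^{(l)}-u^{(l)}\|_{T_l}\sum_{l'}\|g'^{(l')}-u'^{(l')}\|_{T'_{l'}}\nonumber\\
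&\le m^2\big((m+1)^2+2\big)\,c_m^2\,k\ell^3\,.
\end{align}
The theorem follows from Subsection~\ref{sub:red}. \qed

\subsection{Converse proof for Corollary~\ref{cor:epr}}\label{sub:rates}
Let $Q>0$ be achievable with EPR codes. Applying Theorem~\ref{thm:epr} with $k=n(Q+\delta)$ and letting $\delta\to0$ gives
\begin{align}\label{eq:rate}
\varepsilon\le\frac{K_m}{p_{\min}}\,Q\log^3(2+1/Q)\,.
\end{align}
We may assume that $Q\le1$. Then~\eqref{eq:rate} implies $\varepsilon=O(\sqrt Q)$, hence $\log(2+1/Q)=O(\log(2/\varepsilon))$. Substituting this back into~\eqref{eq:rate} proves the first part.

For the second part, the minimax theorem gives $\nu=\max_V[\pi(P)-\pi_{\mathrm c}]$, where the maximum is over payoffs with values in $[0,1]$. Codes that coordinate $P$ achieve the advantage $\nu$ for a maximizing payoff, and $c$ does not depend on the payoff. \qed

\section{Converse Part Analysis (General States)}\label{sec:convgen}
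We prove Theorem~\ref{thm:gen}. The argument combines Maurer's vector version~\cite{maurer} of the contraction principle~\cite{lt}, a negative offset as in~\cite{lrs}, and the matrix exponential method of Ahlswede and Winter~\cite{aw}.

The surplus is linear in the state, and both bounds are concave in $E_F$. We may thus assume that the state is pure. Let $\rho$ be its marginal on $M'$, and restrict $M'$ to the support of $\rho$. We use the reduction and notation of Subsections~\ref{sub:red} and~\ref{sub:tables}.

Let $\phi$ be the state of $M'$ given $(X^n,B^n)$. Then $\E\phi=\rho$ and $\E D(\phi\|\rho)\le H(\rho)$. Let $N_i(y,c)$ be the POVM element of the event $(Y_i,C_i)=(y,c)$. For a state $\sigma$, the table $t_i(\sigma)=(\Tr\,\sigma N_i(y,c))_{y,c}$ is balanced, with row sums $1/|\mathcal Y|$. We have
\begin{align}\label{eq:best}
G_0=\sum_i\E\,\Gamma(f_i,t_i(\phi))\le\sum_i\E\,\beta_{X_i}(t_i(\phi))\,.
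\end{align}
Recall that $\bar\beta\equiv\frac1{|\mathcal X|}\sum_x\beta_x$ is nonpositive on balanced tables.

Fix a function $\mu:\mathcal Y\to\mathcal C$, and let $z_i(\sigma)$ list the entries of $t_i(\sigma)$ with $c\ne\mu(y)$. Then $|z_i|_1\le1$, and since the row sums are fixed,
\begin{align}\label{eq:lip}
|t_i(\sigma)-t_i(\tilde\sigma)|_1\le2m^2\,|z_i(\sigma)-z_i(\tilde\sigma)|_\infty\,.
\end{align}

\begin{lemma}\label{lem:offset}
For every $\kappa>0$,
\begin{align}\label{eq:offset}
\sum_i\E\big[(\beta_{X_i}-\bar\beta)(t_i(\phi))-\kappa|z_i(\phi)|_1\big]\le\frac{8m^4}\kappa H(\rho)\,.
\end{align}
\end{lemma}
\begin{proof}
Let $\lambda=4m^2$, $\theta=\lambda^2/(2\kappa)$, and $\Psi(\sigma)=\kappa\sum_i|z_i(\sigma)|_1+\theta D(\sigma\|\rho)$. The left-hand side of~\eqref{eq:offset}, minus the right-hand side, is at most
\begin{align}\label{eq:sym}
\E\sup_\sigma\Big[\sum_i(\beta_{X_i}-\bar\beta)(t_i(\sigma))-\Psi(\sigma)\Big]\le\E\sup_\sigma\Big[\sum_i\chi_ih_i(\sigma)-\Psi(\sigma)\Big]\,.
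\end{align}
Here, $h_i(\sigma)=(\beta_{X_i}-\beta_{\tilde X_i})(t_i(\sigma))$ for an independent copy $\tilde X^n$, and the $\chi_i$ are independent uniform signs. The inequality follows from Jensen's inequality and the exchangeability of $X_i$ and $\tilde X_i$.

Fix $X^n$ and $\tilde X^n$, and let $\xi_i$ be a vector of fresh uniform signs. Since $|z|_\infty\le\E|\langle\xi_i,z\rangle|$, \eqref{eq:lip} gives $h_i(\sigma)-h_i(\tilde\sigma)\le\lambda\E|\langle\xi_i,z_i(\sigma)-z_i(\tilde\sigma)\rangle|$. Hence, for any bounded function $U$,
\begin{align}
\E\sup_\sigma[\chi_ih_i(\sigma)+U(\sigma)]&=\tfrac12\sup_{\sigma,\tilde\sigma}\big[h_i(\sigma)-h_i(\tilde\sigma)+U(\sigma)+U(\tilde\sigma)\big]\nonumber\\
&\le\tfrac12\,\E\sup_{\sigma,\tilde\sigma}\big[\lambda|\langle\xi_i,z_i(\sigma)-z_i(\tilde\sigma)\rangle|+U(\sigma)+U(\tilde\sigma)\big]\nonumber\\
&=\E\sup_\sigma\big[\lambda\langle\xi_i,z_i(\sigma)\rangle+U(\sigma)\big]\,.
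\end{align}
In the last step, the absolute value is dropped by the symmetry between $\sigma$ and $\tilde\sigma$, and $-\xi_i$ has the same distribution as $\xi_i$.

Make this replacement for each $i$ in turn. By the Gibbs variational principle and Jensen's inequality, \eqref{eq:sym} is at most
\begin{align}\label{eq:gibbs}
\theta\ln\E\,\Tr\exp\Big(\ln\rho+\frac1\theta\sum_j(\lambda\xi_j-\kappa)N_j\Big)\,,
\end{align}
where $j$ runs over the triples $(i,y,c)$ with $c\ne\mu(y)$. As $0\le N_j\le1$,
\begin{align}
\E\,e^{(\lambda\xi_j-\kappa)N_j/\theta}=\cosh(\lambda N_j/\theta)\,e^{-\kappa N_j/\theta}\le e^{\kappa(N_j^2-N_j)/\theta}\le1\,.
\end{align}
The Golden--Thompson inequality, $\Tr\,e^{O+O'}\le\Tr(e^Oe^{O'})$ for Hermitian $O,O'$, thus removes the terms one at a time. Therefore, \eqref{eq:gibbs} is at most $\theta\ln\Tr\rho=0$.
\end{proof}

By~\eqref{eq:best}, Lemma~\ref{lem:offset}, and $\bar\beta\le0$, we have $G_0\le\kappa n+8m^4H(\rho)/\kappa$. Optimizing over $\kappa$ gives $G_0\le m^2\sqrt{32\,nH(\rho)}$. This proves~\eqref{eq:quad}, since $H(\rho)=E_F\ln2$ and $32\ln2<25$.

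Now suppose that Charlie's optimal strategy is unique, and take $\mu$ to be that strategy. The balanced tables $t$ with row sums $1/|\mathcal Y|$ form a polytope whose vertices correspond to Charlie's deterministic strategies. At the vertex $\mu$, both $\bar\beta$ and $z$ vanish. At every other vertex, $\bar\beta\le-\kappa$ for some $\kappa>0$ that depends only on the game. The convex function $\bar\beta(t)+\kappa|z|_1$ is then nonpositive at all vertices, and hence on the whole polytope. With this $\kappa$, \eqref{eq:best} and Lemma~\ref{lem:offset} give $G_0\le8m^4H(\rho)/\kappa$. This completes the proof of Theorem~\ref{thm:gen}. \qed

\section{Summary and Discussion}\label{sec:disc}
\subsection{Summary}
For a fixed game with fully supported questions, $k$ EPR pairs yield a surplus that is nearly linear in $k$ and bounded independently of the block length (Theorem~\ref{thm:epr}). In the CHSH game, this separates EPR pairs from both communication and non-signaling boxes, for which a constant number of bits yields a surplus of order $\sqrt n$. For arbitrary states, the surplus is at most linear in the entanglement of formation, provided that one player's optimal classical strategy is unique (Theorem~\ref{thm:gen}).

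\subsection{Future directions}
We have not determined the cost with arbitrary states when both players have several optimal classical strategies. For CHSH, our bounds place $\mathcal Q(\varepsilon)$ between the orders $\varepsilon^2$ and $\varepsilon$. The only step in the proof of Theorem~\ref{thm:epr} that does not carry over is Lemma~\ref{lem:flat}, which fails for weakly entangled states.

We also do not know whether the logarithmic factor in Theorem~\ref{thm:epr} is necessary, or whether the theorem holds when some question pairs never occur. Finally, we have found no code that improves on time sharing for CHSH, and it would be interesting to decide whether $4(\sqrt2+1)\varepsilon$ is the exact rate.

\begin{thebibliography}{99}
\bibitem{cuff} P. Cuff, H. H. Permuter, and T. M. Cover, ``Coordination capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 9, 2010.
\bibitem{np} H. Natur and U. Pereg, ``Empirical coordination of quantum correlations,'' arXiv:2412.17119.
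\bibitem{survey} H. Natur and U. Pereg, ``Quantum coordination and nonlocal games: Theory and applications,'' arXiv:2608.09540.
\bibitem{chsh} J. F. Clauser, M. A. Horne, A. Shimony, and R. A. Holt, ``Proposed experiment to test local hidden-variable theories,'' \emph{Phys. Rev. Lett.}, vol. 23, p. 880, 1969.
\bibitem{afy} R. Arnon-Friedman and H. Yuen, ``Noise-tolerant testing of high entanglement of formation,'' in \emph{Proc. ICALP}, 2018, arXiv:1712.09368.
\bibitem{jppvw} M. Junge, C. Palazuelos, D. P\'erez-Garc\'ia, I. Villanueva, and M. M. Wolf, ``Unbounded violations of bipartite Bell inequalities via operator space theory,'' \emph{Commun. Math. Phys.}, vol. 300, 2010.
\bibitem{rao} A. Rao, ``Parallel repetition in projection games and a concentration bound,'' \emph{SIAM J. Comput.}, vol. 40, no. 6, 2011.
\bibitem{jk} R. Jain and S. Kundu, ``Quantum information advantage based on Bell inequalities,'' arXiv:2603.07930.
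\bibitem{vw} F. Verstraete and M. M. Wolf, ``Entanglement versus Bell violations and their behavior under local filtering operations,'' \emph{Phys. Rev. Lett.}, vol. 89, 170401, 2002.
\bibitem{col} A. Coladangelo, ``Parallel self-testing of (tilted) EPR pairs via copies of (tilted) CHSH,'' arXiv:1609.03687.
\bibitem{kl} S. Kundu and O. Lalonde, ``Non-local games and communication complexity with noisy entanglement,'' arXiv:2609.05122.
\bibitem{cheng} S. Cheng, L. Liu, T. J. Baker, and M. J. W. Hall, ``Limitations on sharing Bell nonlocality between sequential pairs of observers,'' arXiv:2102.11574.
\bibitem{mont} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol. 19, 2008.
\bibitem{rt} P. Raghavendra and N. Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{Proc. SODA}, 2012.
\bibitem{bh} F. G. S. L. Brand\~ao and A. W. Harrow, ``Quantum de Finetti theorems under local measurements with applications,'' in \emph{Proc. STOC}, 2013.
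\bibitem{lt} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{wilde} M. M. Wilde, \emph{Quantum Information Theory}, 2nd ed. Cambridge Univ. Press, 2017.
\bibitem{vidweh} T. Vidick and S. Wehner, ``More nonlocality with less entanglement,'' \emph{Phys. Rev. A}, vol. 83, 052310, 2011.
\bibitem{almo} A. Ambainis, D. Leung, L. Man\v{c}inska, and M. Ozols, ``Quantum random access codes with shared randomness,'' arXiv:0810.2937.
\bibitem{bc} S. L. Braunstein and C. M. Caves, ``Statistical distance and the geometry of quantum states,'' \emph{Phys. Rev. Lett.}, vol. 72, p. 3439, 1994.
\bibitem{maurer} A. Maurer, ``A vector-contraction inequality for Rademacher complexities,'' in \emph{Proc. ALT}, 2016.
\bibitem{lrs} T. Liang, A. Rakhlin, and K. Sridharan, ``Learning with square loss: Localization through offset Rademacher complexity,'' in \emph{Proc. COLT}, 2015.
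\bibitem{aw} R. Ahlswede and A. Winter, ``Strong converse for identification via quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, no. 3, 2002.
\end{thebibliography}

\end{document}
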